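\documentclass[11pt,a4paper]{article}

\usepackage[comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The optimal agreement probability for\\ correlated sampling of two sparse sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Two parties hold one subset each of a large universe. Without communicating, each must pick an element of its own set, and the two picks should coincide as often as possible. Given the sizes of the sets and of their intersection, the best agreement probability was known only in special cases. Here, an explicit formula and an optimal rule are obtained for all sufficiently sparse sets, with any ratio between their sizes and any overlap. For small overlaps the optimum is larger than the Jaccard index attained by MinHash, and it is reached by opposite cyclic preferences on blocks of three elements.
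\end{abstract}

\section{Introduction}

In correlated sampling, two parties with shared randomness draw one observation each, from two different distributions, and try to obtain the same outcome without communicating. The task arises in similarity estimation \citep{B97}, in the rounding of linear programs \citep{KT02} and in parallel repetition \citep{H07}. More recently it has become a tool in replicable learning \citep{B23} and in speculative decoding \citep{DMS24}. This paper concerns its basic form, where the distributions are uniform on two sets $A$ and $B$. The standard solution is MinHash: the universe is ordered at random and each party reports its first element. The agreement probability is then the Jaccard index $|A\cap B|/|A\cup B|$.

No sampling hash can improve on the Jaccard index for some pair of sets without losing on another \citep{MJ18}. The situation changes when $|A|$, $|B|$ and $|A\cap B|$ are given. \cite{R16} found a better rule for two sets of equal size that cover the universe and share a single element, and conjectured that MinHash is optimal for all larger intersections. \cite{B16} proved its optimality for random sets of equal density that are independent or positively correlated, and for sets that miss one element each. \cite{AS19} treated sets that miss few elements, when both parties use the same rule.

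However, the optimal agreement probability has remained unknown in general. \citet[Section 1.2]{B16} left open the case of negatively correlated sets and the case of exactly prescribed sizes, and they asked which quantity captures the smallest possible error for a given relation between the two inputs.

Here, that quantity is found explicitly for two sets that occupy at most a small constant fraction of a large universe. Neither the ratio of their sizes nor their overlap is restricted. The answer is the Jaccard index plus a rational correction, which is positive for small overlaps. The optimal rule is built from the three-element case of Rivest's rule. The main work lies in showing that no other rule does better, however many elements it inspects, particularly in the range where MinHash is no longer optimal. The proof shows that the preferences of two optimal rules converge to a pair of tournaments, determines the top of these tournaments, and then transfers this structure back without error. It uses two reductions from \cite{B16}, and the idea of giving top priority to one element in an optimal rule, which appears in \citet[Lemma 11]{AS19}.

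Section \ref{sec:2} states the problem and contains the main result, its proof and three complements. Section \ref{sec:3} describes the optimal rule and shows that some sparsity assumption is necessary. The remaining cases are discussed in Section \ref{sec:4}.

\section{Problem statement and solution}\label{sec:2}

A \emph{selector} on $[n]=\{1,\dots,n\}$ is a map $f$ with $f(A)\in A$ for every nonempty $A\subseteq[n]$. The empty set produces no output, and this never counts as an agreement. For random sets $A$ and $B$, the value of a pair of selectors is $\val(f,g)=P\{f(A)=g(B)\}$. Randomization cannot increase the largest value.

Let $W(n,x,y,k)$ be the largest value when $(A,B)$ is uniform over the pairs with $|A|=x$, $|B|=y$ and $|A\cap B|=k$. If the parties first apply a shared random permutation, their outputs become uniform on their sets and every such pair has the same agreement probability. So $W$ is also the best worst-case guarantee for correlated sampling with these sizes.

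It is more convenient to let the elements fall independently into the cells of the table
\begin{center}
\begin{tabular}{c|c|c||c}
&in $B$&not in $B$&Total\\\hline
in $A$&$r$&$\alpha=a-r$&$a$\\\hline
not in $A$&$\beta=b-r$&$s=1-a-b+r$&$1-a$\\\hline\hline
Total&$b$&$1-b$&$1$
\end{tabular}
\end{center}
with $0<a,b<1$. Denote by $V_n$ the largest value in this model, with $V_0=0$. It is nondecreasing in $n$, and we write $V=\lim_nV_n$. Theorem \ref{thm:sizes} below shows that $W(n,x,y,k)\to V$ when $(x,y,k)/n\to(a,b,r)$, so the problem is to find $V$.

Given $A$, the elements belong to $B$ independently, with probability $c=r/a$ inside $A$ and $e=(b-r)/(1-a)$ outside $A$. MinHash corresponds to $f=g=\min$ and has value $J(1-s^n)$, where $J=r/(1-s)$ is the Jaccard index of the table. Finally, define
$$\Delta=ab-r(3-a-b)=\alpha\beta-r(\alpha+\beta+3s),\qquad V^*=J+\frac{r\max\{\Delta,0\}}{1-s^3}.$$

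\begin{theorem}\label{thm:main}
There is an absolute constant $p_0>0$ such that $V=V^*$ for every table with $a,b\le p_0$. That is,
$$V=\frac r{a+b-r}+\frac{r\max\{ab-r(3-a-b),\,0\}}{1-(1-a-b+r)^3}.$$
\end{theorem}

The proof needs several lemmas. The first one solves the problem on three elements. With indices taken modulo 3, the \emph{cyclic pair} is given by $f(\{i,i+1\})=i$, $g(\{i,i+1\})=i+1$ and $f([3])=g([3])=1$.

\begin{lemma}\label{lem:three}
For every table, $V_3=(1-s^3)V^*$ and $V\ge V^*$.
\end{lemma}

\begin{proof}
Let $n=3$. Denote by $k_i$ and $k_i'$ the numbers of two-element sets on which $f$ and $g$ select $i$, and put $w=f([3])$ and $w'=g([3])$. Among the ordered pairs $(A,B)$ of two-element sets with $f(A)=g(B)$, let $h$ have $A=B$ and let $h'$ have $A\ne B$. Sorting the agreements by the sizes of $A$ and $B$ gives
\begin{align*}
\val(f,g)/r={}&3s^2+3s(\alpha+\beta)+\alpha^2+\beta^2\\
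&+hrs+h'\alpha\beta+r\beta k_{w'}+r\alpha k'_w+r^2\,1\{w=w'\}.
\end{align*}
MinHash has $h=3$, $h'=2$, $k_{w'}=k_w'=2$ and $w=w'$, so it is best among the pairs with $h'\le2$.

In a pair counted by $h'$ we have $B=([3]\setminus A)\cup\{f(A)\}$, whence $h'\le3$. If $f$ follows a linear order on two-element sets, say $f=\min$, then $A=\{1,3\}$ and $A=\{2,3\}$ require different values of $g(\{1,2\})$, so $h'\le2$. The same holds for $g$. Thus $h'=3$ forces $k_i=k_i'=1$ for all $i$, and $h=\sum_ik_ik_i'-h'=0$. The cyclic pair has $h'=3$ and $w=w'$, and its value is that of MinHash plus $r\Delta$. This proves the formula for $V_3$.

For $n=3m$, split $[n]$ into blocks of three, and let each party apply its part of an optimal three-element pair in the first block that its set meets. The value is $V_3(1+s^3+\dots+s^{3m-3})$, which tends to $V^*$.
\end{proof}

Call a nonempty set $S$ \emph{leading} for $(f,g)$ if both selectors choose from $S$ whenever their input meets $S$. In that case,
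\begin{equation}\label{eq:lead}
\val(f,g)\le V_{|S|}+s^{|S|}V_{n-|S|}.
\end{equation}
Indeed, conditionally on the elements outside $S$, an agreement in $S$ has probability at most $V_{|S|}$, while an agreement outside $S$ requires both sets to miss $S$. Moreover, $V_{|S|}\le(1-s^{|S|})V^*$ for $|S|\in\{1,3\}$. The aim is therefore to find leading sets of these sizes.

First, the upper bound can be reduced to tables with $r>0$ and $\Delta\ge0$. The case $r=0$ is trivial. If $s$ is lowered to $s'$ and the table is rescaled to have total one, then $J$ is unchanged and $V$ cannot decrease. This is because the original model discards each element with probability $s-s'$ and draws the others from the new table, and one may condition on the discarded set.

If $r\ge ab$, take $s'=\alpha\beta/r$, which makes $A$ and $B$ independent. A best reply to $g$ then selects the $i\in A$ with the largest $P\{g(B)=i\}$, so $f=\min$ after relabelling. Now $P\{f(A)=i\}$ is nonincreasing in $i$, so $g=\min$ is a best reply to $f$. Hence
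\begin{equation}\label{eq:pos}
V=J\quad\text{whenever }r\ge ab.
\end{equation}
Both arguments are due to \cite{B16}, for $a=b$. If instead $r<ab$ and $\Delta<0$, take $s'=(\alpha\beta/r-\alpha-\beta)/3<s$. Since $\alpha\beta/r\ge(1-a)(1-b)$, we have $s'\ge1/4$ for $a,b\le1/16$. The new table has $\Delta=0$ and marginals at most $4a$ and $4b$. This completes the reduction.

Until the end of the proof of Theorem \ref{thm:more}, consider a sequence of tables, of sizes $n\ge1$ and of pairs $(f,g)$, with the index suppressed, such that
\begin{equation}\label{eq:seq}
a\to0,\qquad b\to0,\qquad 0<r\le ab,\qquad 1-\frac r{ab}\to\lambda\in[0,1].
\end{equation}
Nothing is assumed about $n$ or $a/b$. Statements refer to all sufficiently late terms, and $C$ denotes an absolute constant that may change from line to line. For quantities attached to the selectors, a prime indicates that the roles of $(f,A,a)$ and $(g,B,b)$ are exchanged. Every statement also holds after this exchange. We write $A+u$ for $A\cup\{u\}$.

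\begin{lemma}\label{lem:cov}
If $F$ is an indicator function of $A$ and $G$ is a real function of $B$, then
$$|\Cov(F,G)|\le5a^{1/6}b^{1/2}(EF)^{5/6}(\Var G)^{1/2}.$$
If $F$ does not depend on whether $v\in A$, the same holds conditionally on $v\in A$.
\end{lemma}

\begin{proof}
Let $\chi_S$ and $\psi_S$ be the products over $S$ of the standardized membership indicators of $A$ and of $B$. They form orthonormal bases, and $E(\psi_S\mid A)=\rho^{|S|}\chi_S$, where the correlation coefficient $\rho$ of the table satisfies $|\rho|\le2\sqrt{ab}$. The general hypercontractivity theorem \citep[Chapter 10]{OD14} states that, for $a\le1/2$ and $\sigma=a^{1/3}/\sqrt5$,
$$\Big\|\sum_S\sigma^{|S|}z_S\chi_S\Big\|_6\le\Big(\sum_Sz_S^2\Big)^{1/2}$$
for all real coefficients $z_S$. Since $|\rho|/\sigma\le5a^{1/6}b^{1/2}\le1$, it follows that $\|E(G\mid A)-EG\|_6\le5a^{1/6}b^{1/2}(\Var G)^{1/2}$. H\"older's inequality gives the first claim. For the second, average $G$ over the membership of $v$ in $B$ under the conditional law. This preserves the conditional covariance and does not increase the conditional variance.
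\end{proof}

Let $R_v=1\{f(A+v)\ne v\}$ indicate that the first party would reject $v$. For $u\ne v$, define
$$t_{uv}=P\{f(A+u+v)=u\},\qquad d_v=\sum_{u\ne v}t_{uv},\qquad M_v=\sum_{u\ne v}t_{uv}d_u'.$$
Splitting according to the value of $f(A+v)$ shows that $ER_v=ad_v$. Likewise, $ER_v'=bd_v'$.

\begin{lemma}\label{lem:count}
Let either $\delta_u=d_u'$ for $u\in[n]$, or $\delta_u=E(R_u'\mid v\in A)/b$ for $u\ne v$, with $v$ fixed. Then $\sum_u(1-b\delta_u)\le1/b$, and for $0\le K\le1/(4b)$ at most $4K+1$ elements have $\delta_u\le K$.
\end{lemma}

\begin{proof}
Under the corresponding law, these elements belong to $B$ independently with probability $b$, and $g(B)=u$ has probability $b(1-b\delta_u)$. This gives the first claim. If $k$ elements have $\delta_u\le K$, then
$$kb(1-bK)\le1-(1-b)^k\le kb-\binom k2b^2+\binom k3b^3.$$
The first inequality implies $kb\le4/3$, so $kb^2K\ge\frac59\binom k2b^2$. Hence $k\le4K+1$.
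\end{proof}

To \emph{promote} $v$ in a selector is to change its output to $v$ on every input containing $v$. Put $Z_v=E(R_vR_v')/(ab)$ and $H_v=(1+d_v)(1+d_v')$. By Lemma \ref{lem:cov},
\begin{equation}\label{eq:Z}
Z_v\le d_vd_v'+5d_v^{5/6}(d_v')^{1/2}.
\end{equation}

\begin{lemma}\label{lem:prom}
Promoting $v$ in both selectors changes the value by at least
\begin{equation}\label{eq:prom}
r^2\max\{d_v,d_v'\}-rabZ_v.
\end{equation}
If this promotion does not increase the value, then
\begin{equation}\label{eq:M}
M_v+M_v'\le d_vd_v'+d_v+d_v'+CH_v^{5/6}.
\end{equation}
In particular, $M_v\le C_0H_v$ for an absolute constant $C_0$.
\end{lemma}

\begin{proof}
Define
$$X_v=\frac1b\sum_{u\ne v}E\big[1\{f(A+u+v)=u\}R_u'\mid v\in A\big]\ge0.$$
Promoting $v$ in $f$ creates agreements with probability $r(ad_v-abZ_v)$ and destroys agreements with probability $ra(d_v-bX_v)$. The net change is $rab(X_v-Z_v)$. The new selector never rejects $v$, and its rejection indicator for $u\ne v$ is at least $\max\{R_u,1\{v\in A\}\}$. By the same formula, the subsequent promotion in $g$ adds at least $\max\{rabX_v',r^2d_v'\}$. As the two promotions can be made in either order, \eqref{eq:prom} follows. If the value does not increase, we also obtain $X_v+X_v'\le Z_v$.

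Let $\delta_u=E(R_u'\mid v\in A)/b$. The conditioning only changes the probability of $v\in B$ from $b$ to $c\le b$, so $|\delta_u-d_u'|\le1$. Lemma \ref{lem:cov} and H\"older's inequality give
\begin{align*}
X_v&\ge M_v-d_v-5\sum_{u\neq v}t_{uv}^{5/6}\{\delta_u(1-b\delta_u)\}^{1/2}\\
&\ge M_v-d_v-5(M_v+2d_v)^{5/6}\Big\{\sum_{u\ne v}\frac{(1-b\delta_u)^3}{(1+\delta_u)^2}\Big\}^{1/6}.
\end{align*}
The last sum is at most $C$, by Lemma \ref{lem:count}. Indeed, among the $\delta_u\le1/(4b)$ the $j$th smallest is at least $(j-1)/4$, and the remaining terms add up to at most $16b$. Thus $X_v\ge M_v-d_v-C(M_v+2d_v)^{5/6}$. Since $X_v\le Z_v\le6H_v$, this implies $M_v+2d_v\le CH_v$, and therefore $X_v\ge M_v-d_v-CH_v^{5/6}$. Adding the corresponding bound for $X_v'$ and using \eqref{eq:Z} proves \eqref{eq:M}.
\end{proof}

A \emph{weighted tournament} on a nonempty, finite or countable set $I$ is an array of numbers $\tau_{uv}\ge0$, $u\ne v$, with $\tau_{uv}+\tau_{vu}=1$ and finite \emph{degrees} $D_v=\sum_{u\ne v}\tau_{uv}$. We say that $(f,g)$ converges to a pair $(\tau,\tau')$ of weighted tournaments on $I$ if $t_{uv}\to\tau_{uv}$, $t_{uv}'\to\tau_{uv}'$, $d_v\to D_v$ and $d_v'\to D_v'$ for all indices in $I$.

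\begin{lemma}\label{lem:limit}
Suppose that no promotion of an element in both selectors increases the value. Then, after relabelling the elements and passing to a subsequence, $(f,g)$ converges to a pair of weighted tournaments.
\end{lemma}

\begin{proof}
We first compare the two degrees of an element. Put $K=2C_0(1+d_v')$. If $K\le1/(4b)$, Lemmas \ref{lem:count} and \ref{lem:prom} give $K(d_v-4K-1)\le M_v\le K(1+d_v)/2$, so $d_v\le8K+3$. Hence, for any choice of $v$ along the sequence,
\begin{equation}\label{eq:comp}
bd_v'\to0\quad\text{implies}\quad d_v\le C(1+d_v').
\end{equation}

Let $m=\min_vd_v$ and $m'=\min_vd_v'$, and suppose that both tend to infinity. Choose $v$ with $d_v'=m'$. Then $M_v\ge d_vm'$ and $M_v'\ge mm'$, so \eqref{eq:M} yields
$$m\le d_v/m'+1+Cd_v^{5/6}=o(d_v).$$
As $ad_v\le1$, it follows that $am\to0$. By symmetry, $bm'\to0$. Now \eqref{eq:comp} gives $d_v=O(m')$, and so $m=o(m')$. By symmetry again $m'=o(m)$, a contradiction. Thus $\min\{m,m'\}$ is bounded along a subsequence, and by \eqref{eq:comp} so is $\min_v(d_v+d_v')$.

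Relabel the elements so that $d_v+d_v'$ is nondecreasing. Pass to a subsequence along which $n$ is constant or tends to infinity, and all the $t_{uv}$, $t'_{uv}$, $d_v$ and $d_v'$ with fixed indices converge in $[0,\infty]$. Let $I$ be the nonempty set of labels for which $d_v+d_v'$ has a finite limit, and let $\tau,\tau'$ be the limits of $t,t'$ on $I$.

Fix $K>0$. By \eqref{eq:comp}, the elements with $d_u'\le K$ have $d_u+d_u'\le K'$, where $K'$ depends only on $K$. By Lemma \ref{lem:count}, their labels are at most $4K'+1$. They therefore eventually lie in a fixed finite set $L\subseteq I$, which we may enlarge. For $v\in I$,
$$\sum_{w\notin L+v}t_{wv}\le M_v/K,$$
and $M_v$ is bounded. Letting $K\to\infty$ shows that $\lim d_v=\sum_{u\in I\setminus\{v\}}\tau_{uv}$. Also, for distinct $u,v\in L$,
$$aP\{f(A+u+v)\notin L\}\le P\{f(A+v)\notin L\}=a\sum_{w\notin L}t_{wv}.$$
Consequently $0\le1-t_{uv}-t_{vu}\le a|L|+M_v/K$, and so $\tau_{uv}+\tau_{vu}=1$. The same arguments apply to $\tau'$.
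\end{proof}

The \emph{move} $(u,v)$ in $\tau$ sets $\tau_{uv}=1$ and $\tau_{vu}=0$. Its \emph{gain}, computed before the move, is defined as
$$\tau_{vu}\big\{(D_v'-\lambda\tau_{uv}')-(D_u'-\lambda\tau_{vu}')\big\}.$$
Moves in $\tau'$ are defined symmetrically.

\begin{lemma}\label{lem:move}
Suppose that $(f,g)$ converges to $(\tau,\tau')$, and let $u,v\in I$ be distinct. Change $f(A)$ to $u$ whenever $u\in A$ and $f(A)=v$. Then the new pairs converge to the result of the move $(u,v)$ in $\tau$, and the value changes by $rab\{\gamma+o(1)\}$, where $\gamma$ is the gain of that move.
\end{lemma}

\begin{proof}
The amount $t_{vu}$ is added to $t_{uv}$ and $d_v$ and subtracted from $t_{vu}$ and $d_u$. The other degrees are unchanged, and the other entries of $t$ change by at most $a$. This proves the convergence.

With $F=1\{f(A+u+v)=v\}$, the change in value is
$$ra\big\{E(FR_v'\mid u\in A)-E(FR_u'\mid v\in A)\big\}.$$
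We have $E(R_v'\mid u\in B)=1-t_{vu}'\to\tau_{uv}'$ and $E(R_v'\mid u\notin B)\to0$. Therefore
$$E(R_v'\mid u\in A)=bd_v'-(b-c)\{\tau_{uv}'+o(1)\}=b\{D_v'-\lambda\tau_{uv}'+o(1)\}.$$
By Lemma \ref{lem:cov}, the conditional covariance of $F$ and $R_v'$ is $O(a^{1/6}b)=o(b)$, while $EF\to\tau_{vu}$. The second expectation is treated in the same way.
\end{proof}

Call $(\tau,\tau')$ \emph{stable} if no finite sequence of moves has positive total gain. By Lemma \ref{lem:move}, any limit of optimal pairs is stable. Say that $u$ \emph{beats} $v$ in $\tau$ if $\tau_{uv}=1$. A \emph{source} is an element that beats all the others. A \emph{top triangle} consists of three elements that beat one another cyclically and beat all the others.

\begin{lemma}\label{lem:stable}
Let $0<\lambda\le1$ and let $(\tau,\tau')$ be stable. Then one of the following holds:
\begin{itemize}
\item[a)] $\lambda<1$, and $\tau$ and $\tau'$ have a common source.
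\item[b)] $\lambda=1$, and a finite sequence of moves with total gain zero produces a pair with a common source.
\item[c)] $\tau$ and $\tau'$ have a common top triangle, with opposite orientations.
\end{itemize}
\end{lemma}

\begin{proof}
Stability under the single move $(v,u)$ means that
\begin{equation}\label{eq:br}
\tau_{uv}>0\quad\text{implies}\quad D_u'-\lambda\tau_{vu}'\le D_v'-\lambda\tau_{uv}'.
\end{equation}
Suppose that $v$ belongs to a top triangle of $\tau'$, so that $D_v'=1$. The inequality in \eqref{eq:br} fails if $u$ is outside the triangle, since then $D_u'\ge3$. It also fails if $u$ is the member that beats $v$ in $\tau'$. So a top triangle of either tournament is a top triangle of the other, with the opposite orientation. Similarly, if $\lambda<1$, a source of either tournament is a source of the other.

Any $k$ elements have total degree at least $\binom k2$, so only finitely many have degree below a given bound. By \eqref{eq:br}, every column $(\tau_{uv})_u$ has finitely many nonzero entries, and the same holds for $\tau'$.

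If $0<\tau_{uv}<1$, then \eqref{eq:br} holds in both directions. The move $(u,v)$ thus has gain zero and preserves stability. Enumerate the pairs of elements in both tournaments in a single list, and make such a move whenever the current entry is fractional. No zero entry becomes positive, so every column is constant after finitely many steps. The process therefore converges to two tournaments $T$ and $T'$ with entries in $\{0,1\}$.

If $T$ or $T'$ has a top triangle, then c) holds at some finite stage. Consecutive stages are stable and share one of their two tournaments, so c) passes backwards to $(\tau,\tau')$ by the first paragraph. In the same way, a) holds if $\lambda<1$ and $T$ or $T'$ has a source. Assume that neither situation occurs.

Let $m$ be the smallest degree in $T$ and $T'$, attained, say, in $T'$. The set $L$ of elements of degree $m$ in $T'$ has at most $2m+1$ members. Choose $v\in L$ that beats in $T'$ the smallest number $w$ of members of $L$, so that $w\le(|L|-1)/2\le m$. If $m=w=1$, then $L$ is a top triangle, which was excluded. Hence $w=0$ when $m\le1$.

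Make $v$ a source of $T$ by the moves $(v,u)$, for all $u$ that beat $v$. Each has gain at least $D_u'-m-\lambda T_{vu}'$, where $D'$ now denotes degrees in $T'$. This is nonnegative except for at most $w$ elements $u$, for which it equals $-\lambda$. Then make $v$ a source of $T'$. This takes $m$ moves, each with gain at least $m-\lambda$. The total gain is at least
$$m(m-\lambda)-\lambda w.$$
This bound equals $0$ for $m=0$, equals $1-\lambda$ for $m=1$, and is at least $m(m-2\lambda)$ for $m\ge2$. The moves involve finitely many columns, so at a late finite stage they have the same gains and also produce a common source. If $\lambda<1$, then $m\ge1$ and the total gain is positive, contrary to stability. If $\lambda=1$, it is nonnegative, hence zero, and b) holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that the theorem is false. By Lemma \ref{lem:three} and the reductions, there is a sequence of tables with $\Delta\ge0$ and $V>V^*$ that satisfies \eqref{eq:seq}, necessarily with $\lambda\ge2/3$. For each table, take the smallest $n$ with $V_n>V^*$ and an optimal pair $(f,g)$. By \eqref{eq:lead}, this pair has no leading set of size 1 or 3. By Lemmas \ref{lem:limit} and \ref{lem:move}, we may assume that it converges to a stable pair. Consider the three cases of Lemma \ref{lem:stable}.

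\emph{Case a).} For the common source $v$, the number $d=\max\{d_v,d_v'\}$ tends to zero. Optimality, \eqref{eq:Z} and \eqref{eq:prom} give
$$\frac r{ab}\,d\le d^2+5d^{4/3}.$$
Since $r/(ab)\to1-\lambda>0$, eventually $d=0$. Every input has positive probability, so $\{v\}$ is leading, a contradiction.

\emph{Case b).} Lemma \ref{lem:move} provides pairs of value $V_n-o(rab)$ with $d_v,d_v'\to0$ for some $v$. By \eqref{eq:Z} and \eqref{eq:prom}, promoting $v$ loses at most $o(rab)$. It makes $\{v\}$ leading, so
$$V_n\le r+sV^*+o(rab)=V^*-\frac{r\Delta}{1+s+s^2}+o(rab).$$
Here $\Delta/(ab)\to1$, which contradicts $V_n>V^*$.

\emph{Case c).} Write the triangle as $S=\{1,2,3\}$, with $\tau_{i,i+1}=\tau_{i+1,i}'=1$ and indices modulo 3. Define $\tilde f$ and $\tilde g$ by changing $f$ and $g$ only on inputs with one or two elements in $S$. There, $\tilde f(A)$ is the unique $i\in A\cap S$ with $i-1\notin A$, and $\tilde g(B)$ is the unique $i\in B\cap S$ with $i+1\notin B$. Let $\mathcal A=\{f\ne\tilde f\}$ and $\mathcal B=\{g\ne\tilde g\}$ have probabilities $a^2\xi$ and $b^2\xi'$. The convergence to $(\tau,\tau')$ gives
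$$\xi\le\sum_{i\in S}\Big(t_{i+1,i}+\sum_{u\notin S}t_{ui}\Big)\to0,$$
and likewise $\xi'\to0$. We show that eventually $\xi=\xi'=0$.

Fix $A\in\mathcal A$ and put $i=\tilde f(A)$. Suppose first that $i+1\notin A$. Given $A$, the event $\tilde g(B)=i$ has probability at least $c(1-e)$. Since $f(A)\notin S$, the event $\tilde g(B)=f(A)$ requires $B$ to contain $f(A)$ and to miss or contain $S$. Its probability is at most $c(1-e)^2+ce^2$. Suppose next that $i+1\in A$. The first probability is then at least $c(1-c)$. The second event requires either $S\subseteq B$, or $f(A)\in B$ and $i-1\notin B$, so its probability is at most $c^2e+c(1-e)$.

In these two situations, the advantage of $\tilde f(A)$ over $f(A)$ is at least $c(e-2e^2)$ and $c(e-c-ce)$, respectively. Both exceed $cb/2$, because $e/b\to1$ and $c/b\to1-\lambda\le1/3$. Together with the symmetric argument, this gives
\begin{equation}\label{eq:lin}
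\val(\tilde f,\tilde g)-\val(f,\tilde g)\ge rab\,\xi/2,\qquad
\val(\tilde f,\tilde g)-\val(\tilde f,g)\ge rab\,\xi'/2.
\end{equation}

It remains to bound the interaction
$$Q=\val(\tilde f,\tilde g)-\val(f,\tilde g)-\val(\tilde f,g)+\val(f,g),$$
to which only inputs in $\mathcal A\times\mathcal B$ contribute. Let $F_u=1\{A+u\in\mathcal A,\ f(A+u)=u\}$, and define $G_u$ similarly from $g$ and $\mathcal B$. Then $\sum_uEF_u=a\xi$ and $\sum_uEG_u=b\xi'$. By Lemma \ref{lem:cov} and the Cauchy--Schwarz inequality,
\begin{align*}
P\{A\in\mathcal A,\,B\in\mathcal B,\,f(A)=g(B)\}&=r\sum_uE(F_uG_u)\\
&\le rab\big\{\xi\xi'+5\xi^{5/6}(\xi')^{1/2}\big\}.
\end{align*}
The same bound holds for $(\tilde f,\tilde g)$, so $Q$ is at most twice this amount. Adding the inequalities in \eqref{eq:lin} and subtracting $Q$ yields
$$0\ge\val(\tilde f,\tilde g)-\val(f,g)\ge rab\Big\{\frac{\xi+\xi'}2-2\xi\xi'-10\xi^{5/6}(\xi')^{1/2}\Big\}.$$
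As $\xi,\xi'\to0$, this eventually forces $\xi=\xi'=0$, that is, $f=\tilde f$ and $g=\tilde g$.

Finally, let $A\supseteq S$. An output in $S$ agrees with $g(B)$ with conditional probability at least $c(1-c)$. An output outside $S$ does so with probability at most $c\{(1-c)^3+c^3\}$, which is smaller for $0<c<2/3$. Optimality gives $f(A)\in S$, and the same holds for $g$. Hence $S$ is leading, which is the final contradiction.
\end{proof}

When $r/(ab)$ is bounded away from zero, the argument gives the optimum for every finite universe. It also solves the variant in which both parties must use the same selector, as they do in locality-sensitive hashing. For $a=b$, let $U_n=\max_f\val(f,f)$ and $U=\sup_nU_n$.

\begin{theorem}\label{thm:more}
For every $\varepsilon>0$ there is $p_1>0$ such that the following hold whenever $a,b\le p_1$ and $r\ge\varepsilon ab$:
\begin{itemize}
\item[a)] If $\Delta\ge0$, then $V_n=J(1-s^n)+r\Delta\,(1-s^{3\lfloor n/3\rfloor})/(1-s^3)$ for every $n$.
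\item[b)] If $a=b$, then $U=J$.
\end{itemize}
\end{theorem}

\begin{proof}
a) For small enough $p_1$, every optimal pair has a leading set of size 1 or 3. Otherwise there would be a sequence of exceptions satisfying \eqref{eq:seq} with $2/3\le\lambda<1$, whereas cases a) and c) above produce such a set from optimality alone. By \eqref{eq:lead} and Lemma \ref{lem:three}, the excess $z_n=V_n-J(1-s^n)$ satisfies $z_n\le\max\{sz_{n-1},\,r\Delta+s^3z_{n-3}\}$, where the second term is absent for $n<3$. Induction gives the upper bound. It is attained by $\lfloor n/3\rfloor$ cyclic blocks followed by MinHash.

b) In view of \eqref{eq:pos}, a failure gives a sequence satisfying \eqref{eq:seq} with $\lambda<1$ and $U>J$. Take the smallest $n$ with $U_n>J$ and an optimal $f$. Promotion in both selectors keeps them equal, so Lemma \ref{lem:limit} applies and yields a limit $(\tau,\tau)$.

Fix $v\in I$ and put $x_u=\tau_{uv}$. Make the moves $(v,u)$ for $u$ in a finite subset of $I\setminus\{v\}$, first in one tournament and then in the other. The selectors provided by Lemma \ref{lem:move} are again equal, so the total gain is nonpositive. Since $M_v$ is bounded, $\sum_ux_uD_u$ is finite. Letting the subset increase to $I\setminus\{v\}$ gives
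\begin{align*}
0&\ge\sum_ux_u\{2D_u-D_v-2\lambda+(1+2\lambda)x_u\}\\
&=2(1-\lambda)\sum_ux_u(1-x_u)+2\sum_{u\ne w}\tau_{wu}x_u(1-x_w),
\end{align*}
where all indices differ from $v$. The equality uses $D_v=\sum_ux_u$ and $D_u=1-x_u+\sum_{w\ne u}\tau_{wu}$. Every term in the last line must vanish, for every $v$. Thus $\tau$ has entries in $\{0,1\}$ and no directed triangle, so it is transitive and an element $v$ of smallest degree is a source. As in case a) above, $\{v\}$ is eventually leading. Then $U_n\le r+sU_{n-1}\le J$, a contradiction.
\end{proof}

For sets of any density, a direct argument determines $V$ when the overlap is large. If $a=b$, the next condition amounts to $J\ge1/3$.

\begin{theorem}\label{thm:dense}
Every table with $\alpha\beta\le r^2$ has $V=J$.
\end{theorem}

\begin{proof}
Let $N$ be the number of $u\in A\cup B$ with $f(A+u)=g(B+u)=u$. These equalities do not depend on the cell in which $u$ falls, so $EN=(1-s)\val(f,g)/r=\val(f,g)/J$. A counted element of $A$ equals $f(A)$, and a counted element of $B$ equals $g(B)$. Hence $N\le2$, and $N=2$ implies that $i=f(A)\notin B$ and $j=g(B)\notin A$.

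Map each pair with $N=2$ to $(A+j,B+i)$. There the outputs are $j$ and $i$, and both lie in the intersection, so $N=0$. The map is injective, because $i$ and $j$ can be read from the image. It multiplies probabilities by $r^2/(\alpha\beta)\ge1$. Thus $P(N=2)\le P(N=0)$, which is also trivially true if $\alpha\beta=0$. It follows that $EN\le1$.
\end{proof}

It remains to return to sets of exactly prescribed sizes.

\begin{theorem}\label{thm:sizes}
If $n\to\infty$ and $(x,y,k)/n\to(a,b,r)$ along feasible sizes, with $0<a,b<1$, then $W(n,x,y,k)\to V$. If $x=y$ and a single selector is required, the limit is $U$.
\end{theorem}

\begin{proof}
For fixed $m$, the traces of $A$ and $B$ on $[m]$ converge in law to the independent-element model. Applying optimal selectors to these traces shows that $\liminf W\ge V$. The upper bound is immediate if $r=0$, since $W\le k/x$, and if $r=a=b$, since $V=1$. In all other cases, $\kappa=c(1-e)+e(1-c)<1$.

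We claim that replacing $k$ by a feasible $k'=k+o(n)$ changes the value of any pair by $o(1)$, uniformly over the pairs. Let $\mathcal K_kG=E\{G(B)\mid A\}$, regarded as an operator between the $L^2$ spaces of uniform $y$-sets and uniform $x$-sets. The functions on $y$-sets are spanned by the permuted copies of
$$h_j(B)=\prod_{i=1}^j\big(1\{2i-1\in B\}-1\{2i\in B\}\big),\qquad0\le j\le\min\{y,n-y\};$$
see \cite{FM19}. By symmetry, $\mathcal K_kh_j=\theta_j(k)h_j$, where $\theta_j(k)=E\{h_j(B)\mid A\}$ for any $A$ with $h_j(A)=1$, and $\theta_j(k)=0$ if there is no such $A$. The adjoint acts in the same manner, with a factor in $[-1,1]$. The permuted copies of the $h_j$ are therefore eigenvectors of $(\mathcal K_k-\mathcal K_{k'})^*(\mathcal K_k-\mathcal K_{k'})$, and
$$\|\mathcal K_k-\mathcal K_{k'}\|^2\le2\max_j|\theta_j(k)-\theta_j(k')|.$$
For fixed $j$, both $\theta_j(k)$ and $\theta_j(k')$ tend to $(c-e)^j$. For $j\ge j_0$, each is bounded in absolute value by the conditional probability that $B$ separates the first $j_0$ pairs, which tends to $\kappa^{j_0}$. So the norm tends to zero. The change in value is at most this norm times $\sum_i[P\{f(A)=i\}P\{g(B)=i\}]^{1/2}\le1$, and the claim follows.

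Now draw $(A,B)$ from the independent-element model. For every possible input, choose in advance a resized version $\hat A$ or $\hat B$, of size $x$ or $y$, by adding or deleting uniformly random elements. The expected number of changes is $o(n)$. The law of $(\hat A,\hat B)$ is invariant under permutations, and $|\hat A\cap\hat B|/n\to r$ in probability. By the claim, a pair attaining $W$ has $P\{f(\hat A)=g(\hat B)\}=W-o(1)$. By symmetry, $P\{f(\hat A)\notin A\}=E|\hat A\setminus A|/x\to0$, and similarly for $g$. Replacing such outputs by valid ones and fixing the best random choices gives $V_n\ge W-o(1)$.

When $x=y$, both parties can use the same resized versions and the same replacements. The proof then applies to a single selector.
\end{proof}

\section{Examples}\label{sec:3}

The rule that attains the value in Theorem \ref{thm:main} is simple to describe. If $r\ge ab/(3-a-b)$, it is MinHash. Otherwise, the parties order the universe at random and cut it into consecutive blocks of three. Each finds the first block that meets its set and reports the position given by the following table.
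\begin{center}
\begin{tabular}{l|ccccccc}
Positions present&1&2&3&1,2&2,3&1,3&1,2,3\\\hline
First party&1&2&3&1&2&3&1\\
Second party&1&2&3&2&3&1&1
\end{tabular}
\end{center}
The parties always disagree when they see the same two positions. In exchange, they agree in three of the six cases where they see different pairs of positions, while MinHash agrees in two. The exchange pays when common elements are sufficiently rare.

The ratio between the values of the two rules is $1+\Delta/(1+s+s^2)$. For sparse sets with $r<ab/3$, the relative improvement is therefore close to $ab/3-r$. This is small, and Theorem \ref{thm:main} shows that it is all that can be gained. The lower bound holds at every density. For instance, $a=b=1/2$ and $r=1/10$ give $V\ge116/999$, against $J=111/999$, so by Theorem \ref{thm:sizes} the conjecture of \cite{R16} fails for large sets with these proportions. In the range of Theorem \ref{thm:more}\,b), no improvement is possible unless the parties use different selectors.

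On the other hand, the formula cannot hold for all tables. Take $a=b=1/2$ and $n=5$. The 32 subsets of $[5]$ can be partitioned into 10 chains in which consecutive sets differ by one element \citep{BTK51}. For each of the 22 consecutive pairs $S\subset S+i$, set $f(S+i)=g([5]\setminus S)=i$. This is a matching rule of the kind used by \cite{R16}, and it gives
$$V\ge22r(1/2-r)^4.$$
As $r\to0$, this bound is asymptotic to $11r/8$, whereas $V^*$ is asymptotic to $5r/4$. Thus, for dense sets that are almost complementary, blocks of three are not enough.

\section{Conclusions}\label{sec:4}

This paper determines the optimal agreement probability for correlated sampling of two sparse sets in a large universe, for any sizes and any overlap. For such sets, it answers the questions of \cite{B16} on negative correlation, on prescribed sizes and on the quantity that governs the error. Two rules cover all cases: MinHash, and a version of it with opposite cyclic preferences on blocks of three.

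The constant $p_0$ comes from a compactness argument, so no numerical value is obtained for it. For denser sets, the value is determined here only when $r\ge ab$ or $(a-r)(b-r)\le r^2$, and the last example shows that a complete formula must involve larger blocks. It remains open whether the sign of $\Delta$ still decides the optimality of MinHash at every density, and whether the condition $r\ge\varepsilon ab$ can be removed from Theorem \ref{thm:more}.

\end{document}
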